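# Deep Cuts Make Polyhedral Annexation Exponential for a Planar Single Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral annexation method of Tuy and Al-Khayyal maximizes the total attraction of $n$ districts to a facility by solving Fermat–Weber subproblems. We show that for rectilinear distances in the plane, with subproblems solved at intersection points, their worst-case number is $2^{\Theta(n)}$. For every large even $n$ we construct an instance, with districts on two horizontal lines, that requires at least $2^{n/2-4}$ subproblems for all starting points and all vertex selection rules. The cause is the step that extends each new point to a level set of the objective. Any fixed positive fraction of this step gives the same lower bound. Without the step, $O(n^9)$ subproblems suffice whenever the districts lie on two horizontal lines.

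**Key words.** Facility location, polyhedral annexation method, deep cuts, lower bounds.

## 1. Introduction

Following Idrissi *et al.* [5], Tuy and Al-Khayyal [8] study the location problem

$$\max_{x\in R^m}\ \varphi(x):=\sum_{j=1}^n q_j[h_j(x)], \tag{P}$$

where $h_j(x)$ is the distance from the facility $x$ to the site $a_j$ of district $j$, and the attraction $q_j$ is positive, convex and strictly decreasing. By specializing polyhedral annexation [7], they reduce (P) to Fermat–Weber problems

$$\min_{x\in R^m}\ \sum_{j=1}^n s_jh_j(x), \tag{$R(s)$}$$

one for each vertex $s$ of a polytope that is reduced by successive cuts. They prove convergence but do not bound the number of subproblems. They note that the vertex set may become large and suggest restarting when it does.

Our purpose is to find out how far this number can be reduced by a better start, a better choice of the vertex to be cut off, or restarts. We take $m=2$ and the rectilinear distances $h_j(x)=\|x-a_j\|_1$. The horizontal and vertical lines through the sites meet in at most $n^2$ *intersection points*, and both (P) and $R(s)$ have a solution among them [5, 8]. We assume throughout that $R(s)$ is solved at an intersection point. The method then makes at most $n^2$ cuts, and one might expect a suitable implementation to be polynomial.

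We show that none of the three remedies achieves this. On a single instance with exponential attractions, every run solves at least $2^{n/2-4}$ subproblems, even if an inverse polynomial error in the objective is tolerated. This is sharp up to the constant in the exponent. Moreover, the growth comes from a device meant to accelerate the method: each cut is made as deep as the best known value permits. If the cuts are not deepened, every run on the same instance solves only polynomially many subproblems.

The closest earlier results concern incremental convex hull algorithms. Avis *et al.* [1] give polytopes for which certain insertion orders produce very large intermediate hulls, and Bremner [3] obtains superpolynomial growth for every order. The same difficulty is discussed for inner approximation in multiobjective programming by Csirmaz [4]. In those constructions the polytope can be designed freely and the final hull is small. Here the feasible set comes from planar distances, and it is the *final* polytope, the certificate of optimality, that is large. We know of no earlier superpolynomial lower bound for the method of [8].

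Section 2 describes the method and the freedom we allow it. Section 3 exhibits the mechanism on equal, equally spaced districts, for a restricted class of starts. The lower bound for all starts is proved in Section 4, and the two upper bounds in Section 5. Section 6 discusses the scope of the results, and Section 7 allows a fixed number of arbitrary additional cuts.

## 2. Basic Properties

We take each $q_j$ to be defined on all of $R$. As in [8], write $h=(h_1,\dots,h_n)$ and

$$f(t)=\sum_{j=1}^nq_j(t_j),\qquad \tilde D=\{t\in R^n: t\ge h(x)\text{ for some }x\}.$$

Then (P) amounts to maximizing $f$ over $\tilde D$. Let $x(s)$ denote an intersection point solving $R(s)$, and let $\mathbf 1$ be the vector of ones. Fix a *depth* $\rho\in[0,1]$ and a *tolerance* $\tau\ge0$.

ALGORITHM

*Initialization.* Choose $t^\circ,\bar t\in\tilde D$ with $f(t^\circ)<f(\bar t)$. Choose $\alpha>0$ such that $z^0=t^\circ-\alpha\mathbf 1$ satisfies $f(z^0)\le f(\bar t)+\tau$. Put

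$$F_s(t)=1+\langle s,t-t^\circ\rangle,\qquad S_1=\{s\in R^n_+:F_s(z^0)\ge0\}=\Big\{s\in R^n_+:\alpha\sum_js_j\le1\Big\}.$$

*Iteration* $k=1,2,\dots$

*Step 1.* If $F_s(h(x(s)))\ge0$ for every vertex $s$ of $S_k$, stop.

*Step 2.* Select any vertex $s$ that fails this test, and set $t^k=h(x(s))$. If $f(t^k)>f(\bar t)$, replace $\bar t$ by $t^k$. Set $\gamma_k=f(\bar t)+\tau$.

*Step 3.* Compute

$$\theta_k^*=\max\{\theta:f(t^\circ+\theta(t^k-t^\circ))\le\gamma_k\},\qquad \theta_k=1+\rho(\theta_k^*-1),$$

$$z^k=t^\circ+\theta_k(t^k-t^\circ),\qquad S_{k+1}=\{s\in S_k:F_s(z^k)\ge0\}.$$

The algorithm of [8] is the case $\rho=1$, $\tau=0$, with a most violated vertex selected in Step 2. Its polytopes are the negatives of ours.

Since $F_s(t^k)<0$, some coordinate of $t^k-t^\circ$ is negative, so $\theta_k^*$ is finite. Also $\theta_k^*\ge1$, and the inequality defining $\theta_k^*$ holds there with equality.

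A *run* is any execution of the Algorithm. Its *cost* is the number of distinct vectors $s$ for which $R(s)$ is solved. Before stopping, a run must solve $R(s)$ at every nonzero vertex of its last polytope, which we call $S$. Our lower bounds count only these subproblems.

We call $z^0,z^1,\dots$ the *generators*. We say that the point $x(s)$ of Step 2 is *annexed* with *threshold* $1-1/\theta_k$.

PROPOSITION 1. *If $x$ is annexed with threshold $\kappa$, the resulting cut is*

$$F_s(h(x))\ge\kappa. \tag{1}$$

*No point is annexed twice, so every run is finite.*

*Proof.* We have $F_s(z^k)=1+\theta_k(F_s(t^k)-1)$, which gives (1). Since $\kappa\ge0$, no later vertex $s$ has $F_s(h(x))<0$. □

PROPOSITION 2. *An affine function on $R^n$ with nonnegative gradient that is positive at all generators of a run is positive on $\tilde D$.*

*Proof.* Subtract a small positive constant, so that the resulting function $F$ is still positive at the generators. Then $F(t^\circ)\ge F(z^0)>0$, and $F/F(t^\circ)=F_s$ for some $s\in S$. The stopping test says that $F_s\ge0$ on $\tilde D$ for every vertex $s$ of $S$, hence for every $s\in S$. Thus $F\ge0$ on $\tilde D$. □

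By (1), the points of $S$ correspond to convex functions $x\mapsto F_s(h(x))$ lying above the thresholds. Suppose that the thresholds along a line form a strictly convex sequence. Then the piecewise linear interpolant of *any* subsequence containing both ends is convex and lies above all of them. We shall show that each such interpolant yields a vertex of $S$.

## 3. Equally Spaced Districts

THEOREM 1. *Let $n=2r-1\ge3$, $a_j=(j,0)$ and $q_j(t)=e^{-3t}$ for all $j$. Let $\rho>0$ and $\tau=0$. Every run that starts with $\bar t$ optimal and $t^\circ=h(x^\circ,0)$, for some real $x^\circ$, has cost at least $2^{r-2}$.*

*Proof.* Put $p^i=h(a_i)$ and $\zeta=e^{-3}$. Summing geometric series gives

$$d_i:=f(p^r)-f(p^i)=\frac{\zeta^i(1-\zeta^{r-i})^2}{1-\zeta}\quad(i\le r),\qquad d_{2r-i}=d_i.$$

Hence $a_r$ is optimal, $d_i<1/19$ for all $i$, and $d_i>20d_{i+1}$ for $i<r$. Since $t^\circ$ is not optimal, we may assume by symmetry that $x^\circ>r$.

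Put $\ell_i=|x^\circ-i|$. The triangle inequality gives $t^\circ-\ell_r\mathbf 1\le p^r$. As $f(z^0)\le f(p^r)$, it follows that $\alpha\le\ell_r$, and that $z^0=p^r$ in case of equality.

Suppose that $a_i$ is annexed, and put $\lambda_i=(\theta^*-1)\ell_i$ with $\theta^*$ from Step 3. The full extension decreases coordinate $i$ of $p^i$ by $\lambda_i$ and changes every other coordinate by at most $\lambda_i$. It raises $f$ by $d_i$. Since $\sum_{j\ne i}\zeta^{|i-j|}<1/9$,

$$\tfrac89(e^{3\lambda_i}-1)\le d_i\le\tfrac{10}9(e^{3\lambda_i}-1).$$

In particular $e^{3\lambda_i}<1.06$. Therefore $\lambda_i$ and the threshold $\kappa_i$ satisfy

$$2\lambda_i\le d_i\le4\lambda_i,\qquad \lambda_i<1,\qquad \kappa_i=\frac{\rho\lambda_i}{\ell_i+\rho\lambda_i}. \tag{2}$$

Coordinate $i$ is positive at every generator that comes from a site other than $a_i$. For $i<r$ it is also positive at $z^0$. Since $p^i_i=0$, Proposition 2 shows that $a_1,\dots,a_{r-1}$ are all annexed. The same argument shows that $a_r$ is annexed unless $z^0=p^r$. In either case $F_s(p^r)\ge\kappa_r:=0$ is a constraint of $S$.

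For $i+1<r$ we have $\lambda_i\ge10\lambda_{i+1}$, while the denominator of $\kappa_i$ in (2) is less than three times that of $\kappa_{i+1}$. So $\kappa_i>3\kappa_{i+1}$ for all $i<r$, and $\kappa_1,\dots,\kappa_r$ is a decreasing, strictly convex sequence.

Let $\{1,r\}\subset T\subset\{1,\dots,r\}$. Let $g$ interpolate the points $(i,\kappa_i)$, $i\in T$, linearly. Continue it with slope $-1/\ell_r$ to the left of $1$ and slope $1/\ell_r$ to the right of $r$. Because $\kappa_1<1/\ell_r$, the function $g$ is convex with break points exactly $T$. Its end slopes are opposite and $g(x^\circ)=1$. Hence $g(x)=F_s(h(x,0))$, where $s_j$ is half the jump in slope at $j$.

We check that $s\in S$. First, $\alpha\sum_js_j=\alpha/\ell_r\le1$. For $i\le r$, convexity gives $g(i)\ge\kappa_i$. For an annexed site with $i>r$,

$$g(i)=\frac{i-r}{\ell_r}\ge\frac{i-r}{\ell_i+i-r}\ge\kappa_i.$$

Finally, let $s'\in R^n$ be supported on $T$ and satisfy $\langle s',p^i-t^\circ\rangle=0$ for $i\in T$. The function $\langle s',h(x,0)-t^\circ\rangle$ has break points only in $T$ and vanishes on $T\cup\{x^\circ\}$, so it vanishes on $[1,\infty)$. Its end slopes are opposite, so it vanishes everywhere and $s'=0$. The constraints active at $s$ therefore determine $s$. We have found a vertex with support $T$ for each of the $2^{r-2}$ sets $T$. □

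## 4. A Lower Bound for Every Run

Theorem 1 restricts the start, and some restriction is needed on a line. With $\tau=0$, a run whose new points always improve on $\bar t$ never deepens a cut. In the plane we can exclude this. The first subproblem selected always returns a site, so we make all sites nearly optimal and put the convex sequence of thresholds on the other intersection points. We use two lines, or *streets*, because the point $z^0$ can interfere with only one of them.

Let $r$ be sufficiently large and $n=2r+4$. All constants implied by $O(\cdot)$ in this section are absolute. In particular, they do not depend on the run. Put

$$\Delta=r^{-4},\qquad L=(r+1)\Delta,\qquad\delta=r^{-12},\qquad\eta=r^{-19},$$

$$b_i=1+(i/r)^2,\quad u_i=i\Delta+\delta b_i\quad(1\le i\le r),\qquad u_0=0,\quad u_{r+1}=L.$$

The sites are

$$A_i=(i\Delta,0),\qquad B_i=(u_i,3)\qquad(0\le i\le r+1),$$

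and the attractions are $q_j(t)=w_je^{-t}$. The remaining intersection points are $(u_i,0)$ and $(i\Delta,3)$ for $1\le i\le r$. We call them *crossings* of index $i$. We write $t(A_i)$ and $t(B_i)$ for the coordinates of a vector $t\in R^n$.

LEMMA 1. *There is a vector $w^*$ such that the following hold whenever $\|w-w^*\|_1\le\eta$.*

(a) *All weights are at least $\Delta/3$. The weights on each street sum to less than $1$. The four weights at the ends of the streets satisfy $w_je^{-L}>0.45$.*

(b) *At every site, $|\varphi-1|\le\eta$.*

(c) *At a crossing of index $i$, $\varphi=1-db_i(1+O(r^{-3}))$, where $d=\delta\tanh(\Delta/2)\tanh(3/2)$.*

*Proof.* We start from the known weights that equalize an exponential kernel on points of a line (see [6]). Let $\omega_i=\tanh(\Delta/2)$ for $1\le i\le r$, and $\omega_0=\omega_{r+1}=1/(1+e^{-\Delta})$. Geometric summation gives

$$\sum_l\omega_le^{-|i-l|\Delta}=1\qquad(0\le i\le r+1). \tag{3}$$

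For $1\le i\le r$, the terms with $l<i$ and those with $l>i$ have equal sums. Define $w^0(A_i)=w^0(B_i)=\omega_i/(1+e^{-3})$.

Let $M$ be the matrix with entries $\exp(-\|a_j-a_l\|_1)$, and let $M^0$ be the same matrix with $\delta$ replaced by $0$. By (3), $M^0w^0=\mathbf 1$. The matrix $M^0$ is the Kronecker product of a fixed invertible $2\times2$ matrix with $(e^{-|i-l|\Delta})$. The latter has a tridiagonal inverse whose entries are at most $2/(1-e^{-2\Delta})$ in absolute value. Thus $\|(M^0)^{-1}\|_\infty=O(1/\Delta)$.

The entries of $M-M^0$ are $O(\delta)$ and $r\delta/\Delta=r^{-7}$, so also $\|M^{-1}\|_\infty=O(1/\Delta)$. Put $w^*=M^{-1}\mathbf 1$. From $w^*-w^0=M^{-1}(M^0-M)w^0$ and $\|w^0\|_1=O(1)$ we obtain

$$\|w-w^0\|_1=O(r^{-7}).$$

This implies (a), since $1/(1+e^{-3})=0.952\ldots$. Part (b) follows from $Mw^*=\mathbf 1$.

For (c), differentiate $\varphi$ along the segment from $A_i$ to $(u_i,0)$. Replace the weights by $w^0$ and the exponential factors by the entries of $M^0$, at a total error of $O(r^{-7})$. The contributions of districts with index different from $i$ then cancel, by the remark following (3). The motion is away from $A_i$ and towards $B_i$, so the derivative is

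$$-\omega_i\frac{1-e^{-3}}{1+e^{-3}}+O(r^{-7})=-\frac d\delta\,(1+O(r^{-3})).$$

The segment has length $\delta b_i$, and $\eta=O(r^{-3}d)$. This proves (c) for $(u_i,0)$. The segment from $B_i$ to $(i\Delta,3)$ is treated identically. □

Fix such a vector $w$ and any run with $\rho>0$ and $0\le\tau\le\eta$. By Lemma 1, $\max\varphi\le1+\eta$. The nonzero vertices of $S_1$ are multiples of unit vectors, so the first point annexed is a site. Consequently

$$1-\eta\le\gamma_k\le1+2\eta\quad\text{for all }k. \tag{4}$$

Every generator $z$, including $z^0$, has $f(z)\le1+2\eta$. By Lemma 1(a), this implies

$$z_j\ge-O(\log r)\quad\text{for all }j. \tag{5}$$

Define

$$E(t)=t(A_0)+t(A_{r+1})-L,\qquad E'(t)=t(B_0)+t(B_{r+1})-L.$$

Both functions are nonnegative on $\tilde D$. For $0\le x\le L$ we have $E(h(x,0))=E'(h(x,3))=0$.

LEMMA 2. *Every generator $z$ satisfies $E(z)>1$ or $E'(z)>1$.*

*Proof.* Retain only the four end districts in $f$. Lemma 1(a) and the inequality of arithmetic and geometric means give

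$$f(z)\ge0.9\big(e^{-E(z)/2}+e^{-E'(z)/2}\big).$$

If $E(z)\le1$ and $E'(z)\le1$, the right side exceeds $1.09$, a contradiction. □

We assume from now on that $E(z^0)>1$. In the other case the argument is the same, with the streets and the letters $A,B$ interchanged and with $i\Delta$ in place of $u_i$.

A generator $z$ coming from the upper street has $E'(z)=(1-\theta)E'(t^\circ)\le0$, so $E(z)>1$ by Lemma 2. We call these generators, together with $z^0$, *remote*. The next lemma describes the others. Its main point is that $t^\circ$ affects their thresholds essentially through one common factor.

LEMMA 3. *There is a number $G>0$ with*

$$1<E(t^\circ)=O(G),\qquad\|t^\circ\|_\infty=O(G/\Delta), \tag{6}$$

*for which the following holds with $\varepsilon=\rho d/G$. Suppose that a point of the lower street, with distance vector $p$, is annexed with generator $z$ and threshold $\kappa$. If it is the crossing of index $i$, then*

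$$\kappa=\varepsilon b_i(1+O(r^{-3})),\qquad\|z-p\|_\infty=O(\delta).$$

*If it is a site, then $\kappa=O(\varepsilon r^{-3})$ and $\|z-p\|_\infty=O(\delta r^{-3})$.*

*Proof.* Let $\hat p=h(A_0)$, $\sigma_j=w_je^{-\hat p_j}$ and $G=\langle\sigma,t^\circ-\hat p\rangle$. We have $t^\circ\ge0$ and $E(t^\circ)\ge E(z^0)>1$. By Lemma 1(a),

$$\langle\sigma,t^\circ\rangle\ge0.45E(t^\circ)>0.45,\qquad\langle\sigma,\hat p\rangle\le3e^{-3}+O(L)<\tfrac13. \tag{7}$$

Hence $G\ge\langle\sigma,t^\circ\rangle/4$. Since $1/\sigma_j=O(1/\Delta)$, this proves (6).

As $\|p-\hat p\|_\infty\le L$, we also have

$$\sum_jw_je^{-p_j}(t_j^\circ-p_j)=G(1+O(L)),\qquad\sum_jw_je^{-p_j}|t_j^\circ-p_j|=O(G). \tag{8}$$

Let $k$ be the iteration in question, $\vartheta=\theta_k^*-1$, and $\beta=\gamma_k-f(p)$. By (4) and Lemma 1, $\beta=db_i(1+O(r^{-3}))$ at a crossing, and $0\le\beta=O(dr^{-3})$ at a site. The definition of $\theta_k^*$ gives

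$$\beta=\sum_jw_je^{-p_j}\big(e^{\vartheta(t_j^\circ-p_j)}-1\big). \tag{9}$$

From $e^y-1\ge y$ and (8) we get $\vartheta=O(\beta/G)$. By (6), therefore,

$$\|z-p\|_\infty\le\vartheta\|t^\circ-p\|_\infty=O(\beta/\Delta).$$

Since $d=O(\delta\Delta)$, this proves both bounds on $\|z-p\|_\infty$. It also shows that every exponent $y$ in (9) is $O(\delta)$, so that $e^y-1=y+O(\delta|y|)$. Now (8) yields $\beta=\vartheta G(1+O(r^{-3}))$. Finally,

$$\kappa=\frac{\rho\vartheta}{1+\rho\vartheta}=\frac{\rho\beta}{G}(1+O(r^{-3})).\qquad\square$$

LEMMA 4. *Every crossing $(u_i,0)$ is annexed.*

*Proof.* Suppose that $(u_i,0)$ is not, and consider

$$F(t)=E(t)+\frac{t(B_i)-3-\delta/2}{r}.$$

This function has nonnegative gradient. By (5), it is at least $1-O(r^{-1}\log r)>0$ at the remote generators. On the lower street,

$$F(h(x,0))=\frac{|x-u_i|-\delta/2}{r}.$$

This is at least $\delta/(2r)$ at each site and at least $\Delta/(2r)$ at each other crossing. By Lemma 3, passing to the generator changes these values by $O(\delta r^{-3})$ and $O(\delta)$, respectively. So $F$ is positive at all generators. But $F(h(u_i,0))<0$, contrary to Proposition 2. □

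THEOREM 2. *Let $n=2r+4$ be sufficiently large, and take the instance above with any weights satisfying $\|w-w^*\|_1\le r^{-19}$. Every run with depth $0<\rho\le1$ and tolerance $0\le\tau\le r^{-19}$ has cost at least $2^{n/2-4}$.*

*Proof.* Let $\kappa_i$ be the threshold of $(u_i,0)$. By Lemma 3,

$$\frac{\kappa_{i+1}-\kappa_i}{u_{i+1}-u_i}=\frac\varepsilon\Delta\Big(\frac{2i+1}{r^2}+O(r^{-3})\Big).$$

These slopes are positive, strictly increasing in $i$, and $O(\varepsilon/(r\Delta))$.

Let $I\subset\{2,\dots,r-1\}$ and $T=I\cup\{1,r\}$. Let $g$ interpolate the points $(u_i,\kappa_i)$, $i\in T$, linearly, and prolong its first and last pieces to cover $[0,L]$. Then $g$ is convex and increasing, with break points exactly at the $u_i$, $i\in I$. Furthermore,

$$g(u_i)\ge\kappa_i\quad(1\le i\le r),\qquad g(x)\ge g(0)=\varepsilon(1+O(1/r))\quad(0\le x\le L). \tag{10}$$

We can write

$$g(x)=c+c_0x+\sum_{i\in I}c_i|x-u_i|.$$

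Here $c_0$ and the $c_i$ are positive, and their sum is the last slope of $g$. That sum is $O(\varepsilon/(r\Delta))$, and so $|c|=O(\varepsilon)$. Define

$$\Psi(t)=c+c_0t(A_0)+\sum_{i\in I}c_i(t(B_i)-3),\qquad\mu=\frac{1-\Psi(t^\circ)}{E(t^\circ)}.$$

By (6), $|\Psi(t^\circ)|=O(\varepsilon G/\Delta^2)=O(\delta/\Delta)$. Hence $\mu\ge\mu_0/G$ for an absolute constant $\mu_0>0$.

The function $\Psi+\mu E$ has nonnegative gradient and equals $1$ at $t^\circ$. It is therefore $F_s$ for a vector $s\ge0$, whose support consists exactly of $A_0$, $A_{r+1}$ and the $B_i$ with $i\in I$.

We claim that $s\in S$. At a remote generator $z$, (5) gives

$$F_s(z)\ge\frac{\mu_0}G-O\Big(\frac{\varepsilon\log r}\Delta\Big)\ge\frac{\mu_0-O(\delta\log r)}G>0.$$

On the lower street $F_s(h(x,0))=g(x)$. By (10) and Lemma 3, the cut (1) holds at every annexed point of that street. It holds with equality at $(u_i,0)$ for $i\in T$.

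To see that $s$ is a vertex, let $s'$ vanish outside the support of $s$ and satisfy $\langle s',h(u_i,0)-t^\circ\rangle=0$ for $i\in T$. On $[u_1,u_r]$ the function $\langle s',h(x,0)-t^\circ\rangle$ is linear between consecutive points $u_i$, $i\in T$, so it is identically zero. It has no break points, which gives $s'(B_i)=0$ for $i\in I$. Its slope is zero, which gives $s'(A_0)=s'(A_{r+1})$. Its value is then $-s'(A_0)E(t^\circ)$, and so $s'=0$.

Thus the $2^{r-2}=2^{n/2-4}$ sets $I$ give vertices of $S$ with different supports. □

## 5. Upper Bounds

We first show that Theorem 2 has the right order in the exponent. The idea of identifying a vertex by degree sequences comes from the study of dual transportation polyhedra by Balinski and Russakoff [2].

THEOREM 3. *On any planar rectilinear instance, every run has cost at most $(n^2+1)2^{5n+1}$.*

*Proof.* By Proposition 1 there are at most $n^2+1$ polytopes $S_k$. Fix one. For each of its vertices choose $n$ linearly independent active constraints, and let $Y$ be the set of annexed points whose cuts are among them.

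Record which of the $n+1$ constraints of $S_1$ were chosen. Record also the number of points of $Y$ on each vertical and each horizontal line through a site. There are at most $2^{n+1}\binom{2n}{n}^2\le2^{5n+1}$ possible records.

Suppose that vertices $s,s'$, with sets $Y,Y'$, have the same record. The function $F_s(h(\cdot))$ is a function of the abscissa plus a function of the ordinate, so its sums over $Y$ and $Y'$ agree. Writing $\kappa(y)$ for the threshold of $y$, we obtain

$$\sum_{y\in Y}\kappa(y)=\sum_{y\in Y}F_s(h(y))=\sum_{y\in Y'}F_s(h(y))\ge\sum_{y\in Y'}\kappa(y).$$

By symmetry, equality holds. Thus every constraint chosen for $s'$ is active at $s$, and $s=s'$. □

The next result applies to the instances of both Theorems 1 and 2.

THEOREM 4. *If the sites lie on at most two horizontal lines, every run with $\rho=0$ has cost $O(n^9)$.*

*Proof.* There are at most $2n$ intersection points, and all thresholds are zero. Let $s$ be a nonzero vertex of some $S_k$, with support $J$. The active constraints $F_s(z)\ge0$, restricted to the coordinates in $J$, have rank $|J|$.

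On either line, the points with active cuts are zeros of the convex function $F_s(h(\cdot))$. If there are three or more, this function vanishes between the outermost two. Every $h_j$ with $j\in J$ is then affine on that segment. Restricted to $J$, the intermediate cuts are therefore convex combinations of the outermost two.

It follows that $s$ is determined by $J$, at most four intersection points, and possibly the constraint from $z^0$. In particular $|J|\le5$. This leaves $O(n^5\cdot n^4)$ possibilities over the entire run. □

## 6. Discussion

(i) Restarting from a new initial simplex does not avoid the lower bound, since the part of the computation after the last restart is itself a run. On the instance of Theorem 2, a procedure that restarts whenever the number of vertices exceeds a limit smaller than $2^{n/2-4}$ never passes the stopping test.

(ii) Theorem 2 does not depend on exact ties in the objective or on long numbers. The sites are rational, the weights can be taken rational, and each needs only $O(\log n)$ bits. The attractions are of the exponential type used as the example in [8].

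(iii) The difficulty belongs to the method. Problem (P) itself is solved here by evaluating $\varphi$ at $n^2$ points. The feasible set is simple as well. Rectilinear balls in the plane have a common point as soon as they meet pairwise, so

$$\tilde D=\{t:t_j+t_l\ge\|a_j-a_l\|_1\text{ for all }j\le l\}$$

has at most $n(n+1)/2$ facets. Theorem 4 covers two streets only. We do not know whether $\rho=0$ with a suitable selection rule has polynomial cost on all planar rectilinear instances.

(iv) Theorem 1 uses only distances along the line of the sites. In any normed space there is a projection of norm one onto that line, so $R(s)$ has a solution at a site. The theorem therefore holds for collinear sites at unit spacing in any norm, including the Euclidean norm, provided the subproblems are solved at sites and $t^\circ$ is the distance vector of a point on the line.

## 7. Extensions

One may try to repair the method with a few specially chosen cuts. Fix an integer $K$. Allow a run to add, at any time after its first iteration, up to $K$ further generators $z$, subject only to $f(z)\le\max\varphi+\tau$.

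PROPOSITION 3. *For fixed $K$ and all sufficiently large $r$, there is a planar rectilinear instance with $n=(K+2)(r+2)$ districts on which every such run, with $\rho>0$ and $\tau\le r^{-19}$, has cost at least $2^{r-2}$.*

*Proof.* Use $K+2$ streets at heights $0,3,6,\dots$, whose sites have abscissae $i\Delta$ and $u_i$ on alternate streets. Constants may now depend on $K$. The number of streets enters Section 4 in three places.

In Lemma 1, give site $i$ of street $l$ the initial weight $\omega_i\omega_l'$. Here $\omega_l'=1/(1+e^{-3})$ on the two outer streets and $\omega_l'=\tanh(3/2)$ on the others. Identity (3), applied in both directions, gives $M^0w^0=\mathbf 1$, and $M^0$ is again a Kronecker product with a fixed invertible factor. Parts (a) and (b) follow as before, because $0.905<\omega_l'<0.953$. In (c), the factor $\tanh(3/2)$ on street $l$ becomes

$$1-2\sum_{l'-l\text{ odd}}\omega'_{l'}e^{-3|l-l'|}>0.8,$$

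which is independent of $i$.

The proof of Lemma 2 shows that at any generator the function $E$ of at most one street has value at most $1$. Hence some street has $E>1$ at $z^0$ and at all $K$ added generators. We work on that street. All generators not obtained by annexing its points are then remote.

In (7), the second estimate becomes $2\sum_{l\ge1}3le^{-3l}+O(L)<1/3$. Lemmas 3 and 4 and the proof of Theorem 2 now apply unchanged, with the $B_i$ taken from an adjacent street. □
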